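# Exact simulation of the coherence of high-dimensional Gaussian matrices at a cost independent of the dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tau$-coherence of an $(n\times p)$ observation matrix is the largest absolute empirical correlation between two columns at least $\tau$ apart. Simulating it directly requires about $p^2/2$ correlations. We show that, in the banded Gaussian model of Boucher, Chauveau and Zani, it can be drawn from its exact finite-sample law without generating the matrix. The expected number of operations is bounded by a polynomial in the bandwidth, whatever $n$ and $p$. Nothing is assumed on the central band, so the result also covers cases where the usual Gumbel limit fails. If the correlations stay away from $\pm1$, the expected cost remains bounded even when the bandwidth is a small power of $p$. In general, a polynomial dependence on the bandwidth is unavoidable.

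## 1. Introduction

Extreme entries of empirical correlation matrices are used to test covariance structures in high dimension and to assess measurement matrices in compressed sensing [CJ11]. We are interested in the cost of simulating them.

Consider an $(n\times p)$ matrix whose rows are independent copies of a Gaussian vector with correlation matrix $\Sigma=(r_{kj})$. Let $\rho_{kj}$ be Pearson's empirical correlation between columns $k$ and $j$.

**Definition 1.1** ([CJ11]). For an integer $\tau\ge1$, the $\tau$-coherence is
$$L_{n,\tau}=\max_{j-k\ge\tau}|\rho_{kj}|.$$
The case $\tau=1$ is the coherence.

Jiang [J04] obtained a Gumbel limit for the coherence of independent columns when $n$ and $p$ are comparable. Cai and Jiang allowed $\log p$ to be a power of $n$ and treated banded covariances [CJ11]. They later covered all growth regimes for independent spherical columns [CJ12]. Shao and Zhou [SZ14] removed normality and allowed polynomial bandwidths, and Jiang and Pham [JP23] studied other dependence structures. Convergence to the Gumbel law is slow, which has motivated intermediate approximations [LLS08].

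Boucher, Chauveau and Zani [BCZ21] proved the Gumbel limit for a model with a transition band:
$$
r_{kj}\ \text{arbitrary if } |k-j|<\tau,\qquad r_{kj}=\varepsilon\ \text{ if } \tau\le|k-j|\le w,\qquad r_{kj}=0\ \text{ if } |k-j|>w, \tag{1}
$$
where $w=\tau+K$. They also simulated $L_{n,\tau}$ by computing the empirical correlation matrix block by block. They report about 90 minutes for one replication with $n=4000$ and $p=44112$, and suggest parallel hardware as a remedy.

All this work produces a single number. Is the matrix needed at all in order to draw that number from its exact law? Our purpose is to show that it is not. We know of no earlier exact method of cost $o(p)$, even for independent columns.

The maximum of independent, identically distributed variables can be drawn by inversion [D86], but empirical correlations are dependent and the distribution function of their maximum is not available. The exact algorithm of [LBDM19] for max-stable fields generates the underlying Gaussian vector. The perfect samplers of [FFG02, AJ22, AGPP23] for local interactions pay for every site or unit of volume that they reveal, whereas $L_{n,\tau}$ depends on all the columns.

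We use several known devices:

- thinning of a Poisson process [LS79];
- a recursion of Kirkwood–Salsburg type [R69];
- Bernoulli factories [NP05, H16], already used for perfect sampling in [AGPP23];
- importance sampling for unions of events [KL83, LBDM19];
- a rarely executed brute-force step, as in [GLMP24].

Section 2 states the results and Section 3 describes the algorithm. Section 4 contains the main proofs, and Section 5 proves three technical lemmas. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Main results

Let $\lambda_r(t)$ be the probability that the empirical correlation of two Gaussian columns with true correlation $r$ exceeds $t$ in absolute value. In model (1), the expected number of pairs with $j-k\ge\tau$ and $|\rho_{kj}|>t$ is
$$
\lambda(t)=N_0\lambda_0(t)+N_1\lambda_\varepsilon(t),\qquad N_0=\binom{p-w}{2},\qquad N_1=\sum_{i=\tau}^{w}(p-i). \tag{2}
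$$

**Definition 2.1.** An *operation* is one of the following, performed exactly on real numbers:

- an arithmetic operation, a comparison, an integer part, an exponential or a logarithm;
- drawing a uniform, normal or gamma variable;
- reading one entry of $\Sigma$;
- evaluating the density, distribution function or quantile function of a single empirical correlation, or inverting the function (2).

An *exact sampler* receives $(n,p,\tau,K,\varepsilon)$ and access to the entries of $\Sigma$, with no precomputation. It returns a variable with the law of $L_{n,\tau}$.

This convention parallels that of [LBDM19], where the normal distribution and quantile functions have unit cost. The functions in the last item do not involve the central band. For $\varepsilon=0$, inverting (2) amounts to computing a Student quantile.

**Theorem 2.1.** *Let $\Sigma$ be any correlation matrix of the form (1), possibly singular, with $p\ge2$. Assume:*

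- **Hyp 1:** $n>50$;
- **Hyp 2:** $|\varepsilon|\le1/2$;
- **Hyp 3:** $w\le p^{1/30}$.

*Then the algorithm of Section 3 is an exact sampler of $L_{n,\tau}$, and its expected number of operations is at most $Cw^5$.*

No relation between $n$ and $p$ is required. In particular, the coherence of independent Gaussian columns ($w=1$, $\varepsilon=0$) can be drawn at a cost bounded by an absolute constant. If Hyp 3 fails, direct simulation costs $O(p^3)$ whatever $n$ (see Section 4.2), which is again polynomial in $w$.

The dependence on $w$ can be removed when few correlations are close to $\pm1$.

**Definition 2.2** ([CJ11]). For $0<\delta<1$, let $\Gamma_{p,\delta}$ be the set of $k$ such that $|r_{kj}|>1-\delta$ for some $j\ne k$.

**Theorem 2.2.** *Let $\delta\in(0,1)$ and $\gamma\ge0$ be fixed and known. Let $n,p\to\infty$ in model (1), and assume:*

- **Hyp 4:** $\log p=o(n)$;
- **Hyp 5:** $|\varepsilon|\le\gamma\sqrt{\log p/n}$;
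- **Hyp 6:** $w\le p^{\delta/30}$;
- **Hyp 7:** *membership in a set $\Gamma\supset\Gamma_{p,\delta}$ with $|\Gamma|=o(p)$ can be tested in one operation.*

*Then, for $n$ large enough, there is an exact sampler of $L_{n,\tau}$ with expected cost*
$$O\!\left(1+w^3|\Gamma|/p\right).$$
*In particular, the expected cost is bounded if $|r_{kj}|\le1-\delta$ for all $k\ne j$.*

The limit theorem of [BCZ21] assumes $\tau=p^{o(1)}$ and $K=O(p^\nu)$ with $\nu<\delta^2(2-\delta)^2/36$. Since $\delta(2-\delta)^2\le32/27$, this gives $\nu<\delta/30$. Hyp 1 to 6 therefore hold, for large $n$, throughout the range of that theorem. Its restriction $|\gamma|<2-\sqrt2$ is not needed here.

Without information on $\Gamma_{p,\delta}$, the cost must grow with the bandwidth.

**Proposition 2.3.** *Let $n\ge3$, $K=\varepsilon=0$ and $p\ge12\tau$. A sampler that is exact for every $\Sigma$ of the form (1) reads on average at least $(\tau-1)/8$ entries when $\Sigma$ is the identity.*

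## 3. Numerical aspects

Write $L=L_{n,\tau}$, $F(t)=\mathbb P(L\le t)$ and $I=\{(k,j):1\le k<j\le p,\ j-k\ge\tau\}$. For $\alpha\in I$, let $\varphi_\alpha$ be the density of $\rho_\alpha$. Put
$$f_\alpha(t)=\varphi_\alpha(t)+\varphi_\alpha(-t),\qquad f=\sum_{\alpha\in I}f_\alpha=-\lambda'.$$
The Chen–Stein method replaces $F$ by $e^{-\lambda}$, that is, $F'/F$ by $f$. We keep the exact ratio
$$h(t)=\frac{F'(t)}{f(t)F(t)}.$$
The algorithm never computes $h(t)$. It only produces an event of probability $h(t)/2$.

If $p$ is below a suitable absolute constant, we simulate $L$ directly. Otherwise define $t_*$ by $\lambda(t_*)=p^{1/5}$ and proceed as follows.

1. **Proposal.** Take the next point $u$ of a Poisson process of rate 2 on $(0,\infty)$. If $u>p^{1/5}$, go to Step 4. Otherwise set $t=\lambda^{-1}(u)$.
2. **Local test.** Draw $\alpha\in I$ and $y\in\{t,-t\}$ with probability $\varphi_\alpha(y)/f(t)$. Conditionally on $\rho_\alpha=y$, generate the columns within distance $2w$ of the endpoints of $\alpha$. The test succeeds if $\alpha$ has the largest absolute correlation among the pairs of $I$ formed by these columns, ties going to the lexicographically first pair. Let $q(t)$ be the overall probability of success. On failure, return to Step 1.
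3. **Correction.** Toss an independent coin with probability of heads $h(t)/(2q(t))$. On heads, output $t$. Otherwise return to Step 1.
4. **Lower tail.** Output a draw of $L$ conditioned on $L\le t_*$.

Steps 3 and 4 are the difficult ones. For Step 3, we express $h-q$ as a signed series that can be sampled locally. Turning a signed estimate into a coin requires a lower bound on $q$, valid for an arbitrary central band. We obtain it from a Gaussian isoperimetric argument.

Step 4 is reached with the tiny probability $F(t_*)$, but plain rejection would then generate $1/F(t_*)$ matrices on average. This would cost as much as direct simulation, so a better proposal is needed there too.

Our results concern operation counts. The constants and exponents are not optimized, and we report no implementation. In particular, Hyp 3 does not cover the finite parameter values of the experiment in [BCZ21].

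## 4. Proof of the main results

### 4.1 Notations

Up to the end of Section 4.5, we assume Hyp 1 to 3 and that $p$ exceeds a large absolute constant. Put $d=n-1$. After centering and an orthogonal change of coordinates, $\rho_{kj}$ is the cosine of the angle between vectors $X_k,X_j\in\mathbb R^d$. The matrix $X=(X_1,\dots,X_p)$ has independent $\mathcal N(0,\Sigma)$ rows.

A *pair* is an element of $I$, and pairs are ordered lexicographically. A pair $\alpha=(k,j)$ is *short* if $j-k\le w$ and *long* otherwise. We write $r_\alpha=r_{kj}$. At a given level $t$, we write
$$\lambda_\alpha=\mathbb P(|\rho_\alpha|>t),\qquad \lambda_B=\sum_{\alpha\in B}\lambda_\alpha\quad(B\subset I),\qquad \lambda=\lambda(t).$$

For a list $S$ of pairs, we use the following sets.

- $\mathrm{In}(S)$ consists of the pairs whose two endpoints are within distance $2w$ of the set of endpoints of $S$. For a single pair, $|\mathrm{In}(\alpha)|\le50w^2$.
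- The *patch* $T(\alpha)$ consists of the pairs having an endpoint within distance $3w$ of an endpoint of $\alpha$.
- $\mathrm{Out}(S)=I\setminus\bigcup_{\alpha\in S}T(\alpha)$.

By (2), for every column $k$,
$$\sum_{\beta\ni k}\lambda_\beta\le p\lambda_0(t)+2(K+1)\lambda_\varepsilon(t)\le 3\lambda/p. \tag{3}$$
At most $14w$ columns lie within distance $3w$ of the endpoints of $\alpha$, so
$$\lambda_{T(\alpha)}\le\eta:=42\,w\lambda/p. \tag{4}$$
For $t\ge t_*$ we have $\eta\le1/32$.

In $O(1)$ operations we can select each $\beta\in T(\alpha)$ with probability $\lambda_\beta/\eta$, and nothing with the remaining probability. Choose uniformly one of $14w$ slots, each of the above columns occupying one slot. Choose a pair $\beta$ containing that column with probability $p\lambda_\beta/(3\lambda)$. If both endpoints of $\beta$ occupy slots, keep it with probability $1/2$.

### 4.2 Auxiliary variables

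We start with a single pair of columns. The following lemma is proved in Section 5.

**Lemma 4.1.** *Let two columns $X_1,X_2$ have true correlation $r\in[-1/2,1/2]$. Let $\varphi_r$ be the density of their empirical correlation $\rho$. For $0<t<1$, put $x=\operatorname{artanh}t-\operatorname{artanh}|r|$ and $x_+=\max(x,0)$. Then:*

*(a) $\varphi_r(y)\asymp\sqrt d\,(1-y^2)^{-1}\operatorname{sech}^{d-1}(\operatorname{artanh}y-\operatorname{artanh}r)$.*

*(b) $c\operatorname{sech}^{1.01d}(x_+)\le\lambda_r(t)\le C\operatorname{sech}^{(d-1)/2}(x_+)$.*

*(c) $\sqrt{(1-t^2)/d}\,\big(\varphi_r(t)+\varphi_r(-t)\big)\le C\lambda_r(t)^{19/20}$.*

*(d) $\mathbb E[\|X_1\|^{-2}\mid\rho=y]\le C/d$. Given $\rho=y$, the two norms can be drawn at expected cost $O(1)$.*

We never store $d$ coordinates unless they are needed. As in Bartlett's decomposition, vectors are expressed in an orthonormal basis of the span of those already drawn. If this span has dimension $k<d$, a new standard Gaussian vector has $k$ normal coordinates and one $\chi_{d-k}$ coordinate along a new basis vector. If $k=d$, it has $d$ normal coordinates. By rotation invariance, all inner products then have the correct joint law. Using Gaussian regression, any $N$ columns can thus be generated, conditionally on some of them, in $O(N^3)$ operations whatever $d$.

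Let $\mathbb P_\alpha^t$ be the law of $X$ given $|\rho_\alpha|=t$. When working with $\alpha$ and $t$, put
$$A_\beta=\{|\rho_\beta|>t\}\cup\{|\rho_\beta|=t,\ \beta<\alpha\},\qquad H_D=\prod_{\beta\in D}(1-\mathbf 1_{A_\beta}).$$
The tie-breaking part of $A_\beta$ has probability zero under $\mathbb P$. Decomposing according to the first maximizing pair shows that $L$ has a density, and that
$$F'(t)=\sum_\alpha f_\alpha(t)\,\mathbb E_\alpha^t[H_I],\qquad q(t)=\sum_\alpha\frac{f_\alpha(t)}{f(t)}\,\mathbb E_\alpha^t[H_{\mathrm{In}(\alpha)}]. \tag{5}$$

A list $S=(\beta_1,\dots,\beta_N)$ is *admissible* if $\beta_i\notin\mathrm{In}(\beta_1,\dots,\beta_{i-1})$ for every $i$. We write $\mathbb P_S$ for the law of $X$ given all the events $A_{\beta_i}$. We also allow the first pair to be $\alpha$ and to be *pinned*, in which case its condition is $|\rho_\alpha|=t$ instead. Appending $\beta$ to $S$ gives the list $S+\beta$.

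**Lemma 4.2.**

*(a) If $\beta\notin\mathrm{In}(S)$, then $\rho_\beta$ is independent of the family $X_S$ of columns at the endpoints of $S$. In particular, $\mathbb P_S(A_\beta)=\lambda_\beta$.*

*(b) If $S$ is admissible, the columns within distance $2w$ of its endpoints can be drawn under $\mathbb P_S$ at expected cost $O(|S|^3w^3)$.*

*(c) For $B\subset I$, we have $\mathbb P\big(\bigcup_{\beta\in B}A_\beta\big)\ge\lambda_B/(\lambda_B+50w^2)$.*

*Proof.* (a) Let $\beta$ have endpoints $i$ and $l$, with $l$ at distance more than $2w$ from the endpoints of $S$. If $\beta$ is short, then $i$ is at distance more than $w$ from them, so $(X_i,X_l)$ is independent of $X_S$. If $\beta$ is long, then $X_l$ is independent of $(X_S,X_i)$. By rotation invariance, the conditional law of $\rho_\beta$ given $(X_S,X_i)$ is then constant.

(b) By (a), conditioning on the next event of the list does not change the law of the previous endpoints. We can therefore draw the pairs in order. For each pair, first draw the value $y$ of its correlation. For a short pair, draw the norms by Lemma 4.1(d) and give the two vectors a uniform orientation. For a long pair, draw $X_i$ by regression on the previous columns and set
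$$X_l=\chi_d\big(ye+\sqrt{1-y^2}\,e'\big),$$
where $e=X_i/\|X_i\|$ and $e'$ is a uniform unit vector orthogonal to $e$. Finally, draw the other columns by regression on all the endpoints.

(c) Let $M=\sum_{\beta\in B}\mathbf 1_{A_\beta}$. By (a), $\mathbb EM^2\le\lambda_B^2+50w^2\lambda_B$. Now use $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2$. ∎

The next lemma, also proved in Section 5, controls the number of proposals and the cost of Step 4.

**Lemma 4.3.**

*(a) For $t\ge t_*$, we have $F(t)\le C\exp(-c\sqrt{\lambda(t)}/w)$.*

*(b) If $F(t_*)>0$, one can draw $L$ given $L\le t_*$ at expected cost at most $C/F(t_*)$.*

### 4.3 Exact correction of the Poisson approximation

#### 4.3.1 Computation of $h-q$

**Proposition 4.4.** *Let $t_*\le t<1$. Then $F(t)>0$, and*
$$\mathbb E[H_{\mathrm{Out}(\alpha)}]\le2F(t)\qquad\text{for every }\alpha\in I. \tag{6}$$
*Moreover, one can draw at expected cost $O(w^3)$ a variable $\xi$ such that*
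$$|\xi|\le64\eta,\qquad \mathbb E\xi=h(t)-q(t).$$

*Proof.* For disjoint sets $D,B$ of pairs, let $B_{<\beta}$ be the set of pairs of $B$ preceding $\beta$. Considering the first event that occurs in $B$ gives
$$H_D=H_{D\cup B}+\sum_{\beta\in B}\mathbf 1_{A_\beta}H_{D\cup B_{<\beta}}. \tag{7}$$
We use (7) in both directions. We first remove the constraints linking the conditioned columns to the others. Once the conditioned columns have been factored out, we restore the missing constraints.

A *state* is a quadruple $x=(S,D,\mathcal U,\mathcal V)$. Here $S$ is an admissible list, $D\subset I$, $\mathcal U$ is a list of patches of members of $S$, and $\mathcal V$ is a list of patches. We require:

- (i) the patches of $\mathcal U$ cover $D\setminus(\mathrm{In}(S)\cup\mathrm{Out}(S))$;
- (ii) the patches of $\mathcal V$ cover $I\setminus(D\cap\mathrm{Out}(S))$.

The *value* of the state is $G(x)=\mathbb E_S[H_D]\in[0,1]$, and its *size* is $|\mathcal U|+|\mathcal V|$. There are four cases.

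*Case 1: $\mathcal U$ is not empty.* Let $T$ be its first patch, and put $B=(T\cap D)\setminus\mathrm{In}(S)$. By (7) and Lemma 4.2(a),
$$G(x)=G(S,D\setminus B,\mathcal U-T,\mathcal V)-\sum_{\beta\in B}\lambda_\beta\,G\big(S+\beta,\,(D\setminus B)\cup B_{<\beta},\,\mathcal U+T(\beta),\,\mathcal V+T(\beta)\big).$$
The new quadruples are states. Indeed, $B$ does not meet $\mathrm{Out}(S)$, and every pair of $T$ left in $D\setminus B$ lies in $\mathrm{In}(S)$. Also, appending $\beta$ enlarges $\mathrm{In}(S)$ and removes from $\mathrm{Out}(S)$ only pairs of $T(\beta)$.

*Case 2: $\mathcal U$ is empty and $S$ is not.* By (i), $D\subset\mathrm{In}(S)\cup\mathrm{Out}(S)$. The columns within distance $2w$ of the endpoints of $S$ are independent of those at distance more than $3w$. The conditioning involves only the former. Hence
$$G(x)=\mathbb E_S[H_{D\cap\mathrm{In}(S)}]\;G(\emptyset,D\cap\mathrm{Out}(S),\emptyset,\mathcal V).$$

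*Case 3: $S$ is empty and $\mathcal V$ is not.* Let $T$ be the first patch of $\mathcal V$, and put $B=T\setminus D$. By (7),
$$G(x)=G(\emptyset,D\cup B,\emptyset,\mathcal V-T)+\sum_{\beta\in B}\lambda_\beta\,G\big((\beta),\,D\cup B_{<\beta},\,(T(\beta)),\,\mathcal V+T(\beta)\big).$$
Conditions (i) and (ii) are again preserved.

*Case 4: $S$ and $\mathcal V$ are empty.* By (ii), $D=I$, so $G(x)=F(t)$. This *final* state is the only state of size zero.

In Cases 1 and 3, call the first term a *deletion* and each term of the sum an *insertion*. A deletion lowers the size by 1 and an insertion raises it by 2. Case 2 involves no choice and preserves the size.

Start from a state $x$ of size $\sigma$. A path that reaches the final state with $N$ insertions has exactly $\sigma+2N$ deletions. Its sequence of move types is therefore a binary word of length $\sigma+3N$. Define the weight of a path as the product of the coefficients met along it. Let $c_N(x)$ be the total weight of these paths. By (4), the coefficients available at one insertion have absolute sum at most $\eta$, so
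$$|c_N(x)|\le2^\sigma(8\eta)^N.$$

The same bound holds for the total absolute weight of the paths stopped at their $N$-th insertion, since their words can be padded with deletions to length $\sigma+3N$. As $0\le G\le1$ and $8\eta\le1/4$, the contribution of these paths tends to zero. We obtain
$$G(x)=F(t)\sum_{N\ge0}c_N(x). \tag{8}$$

We apply (8) to three states.

- Take $S,D,\mathcal U$ empty and let $\mathcal V$ contain all the patches. Then $G=1$, so $F(t)>0$.
- Take $x=(\emptyset,\mathrm{Out}(\alpha),\emptyset,(T(\alpha)))$. Here $\sigma=1$ and $c_0=1$, which gives (6).
- Take $x_\alpha=((\alpha),I,(T(\alpha)),(T(\alpha)))$ with $\alpha$ pinned. Here $\sigma=2$, $G(x_\alpha)=\mathbb E_\alpha^t[H_I]$ and $c_0(x_\alpha)=\mathbb E_\alpha^t[H_{\mathrm{In}(\alpha)}]$.

Together with (5), the last case yields
$$h(t)-q(t)=\sum_\alpha\frac{f_\alpha(t)}{f(t)}\sum_{N\ge1}c_N(x_\alpha). \tag{9}$$

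To construct $\xi$, draw $\alpha$ with probability $f_\alpha/f$, an integer $N\ge1$ with probability $2^{-N}$, and a uniform binary word of length $2+3N$. Follow this word from $x_\alpha$.

- At an insertion, select $\beta\in T$ with probability $\lambda_\beta/\eta$. Return 0 if nothing is selected or if $\beta\notin B$.
- In Case 2, draw an independent copy of $H_{D\cap\mathrm{In}(S)}$ under $\mathbb P_S$. Return 0 if it vanishes.
- Return 0 unless the word has $N$ insertions and reaches the final state exactly at its last letter.

In the remaining case, return the sign of the path times $2^N2^{2+3N}\eta^N=4(16\eta)^N$. Then $|\xi|\le64\eta$, and $\mathbb E\xi$ equals (9).

The set $D$ is never listed: membership is decided in $O(N^2)$ operations by replaying the previous moves. By Lemma 4.2(b), the expected cost given $N$ is at most $CN^5w^3$. Averaging over $N$ gives $O(w^3)$. ∎

#### 4.3.2 Lower bound on $h$

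**Proposition 4.5.** *For almost every $t\in(t_*,1)$,*
$$h(t)\ge c\,\frac{\lambda^{1/10}}{p^{1/5}(\lambda+w^2)^2}.$$

*Proof.* We use the rotation argument of Maurey and Pisier [P86]. Let $X'$ be an independent copy of $X$, and put $X(\theta)=X\cos\theta+X'\sin\theta$ for $0\le\theta\le\pi/2$. For each $\theta$, the matrices $X(\theta)$ and $\dot X(\theta)$ are independent copies of $X$.

Almost surely no column vanishes along this path. The $\tau$-coherence $L(\theta)$ of $X(\theta)$ is then Lipschitz. Wherever it is differentiable, $|\dot L|=|\dot\rho_{\alpha^*}|$, where $\alpha^*$ is the first maximizing pair. For $\alpha=(k,j)$, the gradient of $\rho_\alpha$ in $X_k$ has norm $\sqrt{1-\rho_\alpha^2}/\|X_k\|$. Therefore
$$\mathbb E\big[|\dot\rho_\alpha|\ \big|\ X(\theta)\big]\le v_\alpha:=\sqrt{1-\rho_\alpha^2}\,\big(\|X_k\|^{-1}+\|X_j\|^{-1}\big),$$
the right side being evaluated at $X(\theta)$.

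With $\psi(y)=\min\{1,(y-t)_+/s\}$, integration over $\theta$ gives
$$\mathbb E\big|\psi(L(0))-\psi(L(\pi/2))\big|\le\frac{\pi}{2s}\,\mathbb E\big[v_{\alpha^*}\mathbf 1_{t\le L\le t+s}\big].$$
As $s\to0$, the left side tends to $2F(t)(1-F(t))$. By Lebesgue's differentiation theorem, for almost every $t$,
$$F(1-F)\le\sum_\alpha f_\alpha\,\mathbb E_\alpha^t[v_\alpha H_I].$$

Now $H_I\le H_{\mathrm{Out}(\alpha)}$, and the latter variable is independent of the two columns of $\alpha$. By (6) and Lemma 4.1(d),
$$\mathbb E_\alpha^t[v_\alpha^2H_I]\le C\,\frac{1-t^2}{d}\,F.$$
The Cauchy–Schwarz inequality and (5) then give
$$F^2(1-F)^2\le(fhF)\cdot C\,\frac{1-t^2}{d}\,fF.$$
The factor $F^2$ cancels. By Lemma 4.1(c) and Hölder's inequality,
$$\sqrt{\frac{1-t^2}{d}}\,f\le C\sum_\alpha\lambda_\alpha^{19/20}\le Cp^{1/10}\lambda^{19/20}.$$
Thus $(1-F)^2\le Chp^{1/5}\lambda^{19/10}$. Finally, $1-F\ge\lambda/(\lambda+50w^2)$ by Lemma 4.2(c). ∎

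#### 4.3.3 Construction of the correcting coin

We use the following Bernoulli factory. Given independent tosses of a coin of unknown bias $Q\le3/8$, one can produce a coin of bias $2Q$. The expected numbers of tosses and of other operations are bounded uniformly in $Q$. This is the linear factory of Huber [H16], with multiplier 2 and margin $1/4$. Fast doubling was first achieved in [NP05, Theorem 1].

**Proposition 4.6.** *For almost every $t\in(t_*,1)$, the ratio $h(t)/(2q(t))$ belongs to $[0,1]$. A coin with this bias can be tossed at expected cost at most*
$$C\big(1+w^4p^{-3/5}(\lambda+w^2)^5\big).$$

*Proof.* Put $m=\lceil C_0p^{1/5}\lambda^{-1/10}(\lambda+w^2)^2\rceil$. By Proposition 4.5, we can choose the absolute constant $C_0\ge1$ so that $h\ge2/m$. Since $\lambda\le p^{1/5}$ and $w\le p^{1/30}$,
$$\zeta:=128\,\eta m\le Cwp^{-4/5}\lambda^{9/10}(\lambda+w^2)^2\le Cp^{-1/6}\le1.$$
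By Proposition 4.4, $q\ge h-64\eta\ge1/m$.

We first construct a Bernoulli variable $Y$ of mean $1/(2mq)$. The event that $m$ independent local tests at level $t$ all fail has probability $Q=(1-q)^m\le1/e<3/8$. Coins of bias $2Q$ are therefore available. Draw $J$ uniformly in $\{0,\dots,m-1\}$, and independently draw $M$ with $\mathbb P(M=i)=2^{-i-1}$ for $i\ge0$. Set $Y=1$ if $J$ new local tests all fail and $M$ new coins of bias $2Q$ all show heads, and $Y=0$ otherwise. Then
$$\mathbb EY=\frac{1-Q}{mq}\cdot\frac1{2(1-Q)}=\frac1{2mq}.$$
The expected cost of $Y$ is $O(mw^3)$.

The correcting coin is tossed as follows. With probability $1-\zeta$, toss a fair coin. With probability $\zeta$, draw $Y$ and $\xi$ independently and declare heads with probability
$$\frac12\Big(1+\frac{Y\xi}{64\eta}\Big)\in[0,1].$$
The overall probability of heads is
$$\frac12+\frac\zeta2\cdot\frac{h-q}{128\,\eta mq}=\frac h{2q}.$$
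The expected cost is at most $C(1+\eta m^2w^3)$, which gives the stated bound. ∎

### 4.4 Proof of Theorem 2.1

The proposed levels form a Poisson process of intensity $2f$ on $(t_*,1)$, visited in decreasing order. Almost surely they avoid the null set of Proposition 4.6. Each one is accepted independently with probability $q\cdot h/(2q)=h/2$. For $t\ge t_*$, the probability that no level above $t$ is accepted is therefore
$$\exp\Big(-\int_t^1fh\Big)=\exp\Big(-\int_t^1\frac{F'}F\Big)=F(t). \tag{10}$$
In particular, Step 4 is reached with probability $F(t_*)$. It then returns the correct conditional law, so the sampler is exact.

By Lemma 4.3(b), Step 4 contributes $O(1)$ to the expected cost. Let $\mathcal C(u)$ be the expected cost of treating a proposal at level $\lambda^{-1}(u)$. By (10) and Lemma 4.3(a), the proposals contribute
$$\int_0^{p^{1/5}}2F(\lambda^{-1}(u))\,\mathcal C(u)\,du\le C\int_0^{p^{1/5}}e^{-c\sqrt u/w}\,\mathcal C(u)\,du.$$
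For $i=0$ and $i=5$,
$$\int_0^\infty(u+w^2)^ie^{-c\sqrt u/w}\,du\le Cw^{2i+2}.$$
There are thus $O(w^2)$ proposals on average, and their local tests contribute $O(w^5)$. By Proposition 4.6, the correcting coins contribute $O(1)$ per proposal, plus a total of at most
$$Cw^{16}p^{-3/5}\le Cp^{-1/15}. \tag{11}$$
This proves the theorem. ∎

**Remark 1.** The same proof works if the correlation in the transition band depends on the lag $|k-j|$, as it does for moving averages, provided it stays in $[-1/2,1/2]$. The sum (2) then has $K+2$ terms. The bounds (3) and (13) below hold lag by lag. Charging $O(w)$ operations for each use of this sum leaves the total at $O(w^5)$.

### 4.5 Proof of Theorem 2.2

In view of (11), it suffices to bound the number of proposals and to accelerate Step 2. Put
$$s=\sqrt{\log p/d}\to0,\qquad t_1=(\gamma+4)s.$$
At level $t_1$, the quantity $x$ of Lemma 4.1 is at least $4s$ for every pair. Part (b) of that lemma gives $\lambda(t_1)\le p^{-2+o(1)}$. The local tests at levels above $t_1$ therefore have total expected cost $o(1)$.

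Let $t\in[t_*,t_1]$. Call the choice $(\alpha,y)$ made in Step 2 *regular* if $\alpha=(k,j)$ has no endpoint in $\Gamma$ and one of the following holds:

- $j-k>5w$;
- $\alpha$ is short and $y\varepsilon\ge0$.

Among short pairs, and among long pairs, the proportion meeting $\Gamma$ is at most $3|\Gamma|/p$. The proportion of long pairs with $j-k\le5w$ is $O(w/p)$. If $y\varepsilon<0$, then $\varphi_\varepsilon(y)\le C\varphi_0(y)$ by Lemma 4.1(a), while $N_1/N_0=O(w/p)$. Hence, uniformly in $t$,
$$\mathbb P\big((\alpha,y)\text{ is not regular}\big)\le C(|\Gamma|+w)/p. \tag{12}$$

For irregular choices we keep the test of cost $O(w^3)$. For regular ones we use the following lemma, proved in Section 5.

**Lemma 4.7.** *For $n$ large enough, every $t\in[t_*,t_1]$ and every regular $(\alpha,y)$, there are at most $200w^2$ positive functions $g_a$ of the columns used in the local test such that:*

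*(a) $\sum_ag_a\ge1$ whenever the test fails;*

*(b) $m_a:=\mathbb E[g_a\mid\rho_\alpha=y]\le p^{-\delta/3}$;*

*(c) for each $a$, an expected $O(w^3)$ operations suffice to compute $m_a$, to draw these columns under the law $(g_a/m_a)\,d\mathbb P(\cdot\mid\rho_\alpha=y)$, and to evaluate all the functions.*

Place the functions $g_a$ in $200w^2$ slots. With probability $200w^2p^{-\delta/3}=o(1)$, choose a slot uniformly. If it holds $g_a$, continue with probability $m_ap^{\delta/3}$ and draw the columns as in (c). Then declare failure with probability
$$\frac{\mathbf 1_{\{\text{the test fails on these columns}\}}}{\sum_bg_b},$$
which is at most 1 by (a). In all other cases, declare success.

The probability of declaring failure is
$$\sum_a\mathbb E\left[\frac{g_a\mathbf 1_{\{\text{the test fails}\}}}{\sum_bg_b}\ \middle|\ \rho_\alpha=y\right]=\mathbb P(\text{the test fails}\mid\rho_\alpha=y).$$
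The outcome of Step 2 thus has the same law as before. Its expected cost is now $O(1+w^5p^{-\delta/3})$, which is $O(1)$ by Hyp 6.

The construction also shows that a regular choice fails with probability $o(1)$. By (12), Hyp 7 and Proposition 4.4, both $q$ and $h$ tend to 1 uniformly on $[t_*,t_1]$. The expected number of proposals is therefore $O(1)$. The total expected cost is $O(1+w^3(|\Gamma|+w)/p)$, and $w^4/p\to0$. ∎

### 4.6 Proof of Proposition 2.3

Let the columns be independent, and choose $t$ with $\lambda(t)=1/2$. Then $\lambda_0(t)\ge p^{-2}$. For $0<j-k<\tau$, let $\Sigma^{kj}$ be the correlation matrix obtained when $X_j$ is replaced by a copy of $X_k$. It has the form (1), and it differs from the identity only in the entry $r_{kj}=r_{jk}$.

Let $E$ be the event that no pair of $I$ avoiding $j$ exceeds $t$. The replacement introduces at most $2\tau$ correlations that $E$ does not already control. Hence
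$$\mathbb P_{\Sigma^{kj}}(L\le t)\ge\mathbb P(E)-2\tau\lambda_0(t).$$
For independent columns, the exceedances are pairwise independent. A given pair is thus the only one to exceed $t$ with probability at least $\lambda_0(t)/2$. At least $p-2\tau$ pairs contain $j$, so
$$\mathbb P_{\mathrm{Id}}(L\le t)\le\mathbb P(E)-(p-2\tau)\lambda_0(t)/2.$$
The two probabilities differ by at least $(p/2-3\tau)\lambda_0(t)\ge1/(4p)$.

Run the sampler on both inputs with the same random numbers. The runs coincide unless the entry $r_{kj}$ is read. On the identity, this entry is therefore read with probability at least $1/(4p)$. There are at least $(\tau-1)p/2$ such entries, and summing gives the result. ∎

## 5. Proofs of technical results

### 5.1 Proof of Lemma 4.1

Write $\|X_1\|^2=ze^u$ and $\|X_2\|^2=ze^{-u}$. In the variables $(z,u,y)$, the Wishart density is proportional to
$$z^{d-1}(1-y^2)^{(d-3)/2}\exp\Big(-z\,\frac{\cosh u-ry}{1-r^2}\Big).$$
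Given $(u,y)$, the variable $z$ is therefore gamma with shape $d$. Integrating it out gives Fisher's formula [F15]:
$$\varphi_r(y)=\frac{d-1}{2\pi}(1-r^2)^{d/2}(1-y^2)^{(d-3)/2}\int_{\mathbb R}\frac{du}{(\cosh u-ry)^d}.$$

Put $b=1-ry\in[1/2,3/2]$ and $v=\sinh(u/2)$. The integral becomes
$$2\int_{\mathbb R}(b+2v^2)^{-d}(1+v^2)^{-1/2}\,dv.$$
The measure $(b+2v^2)^{-d}dv$ has mass $\asymp b^{-d}d^{-1/2}$. Once normalized, it is a scaled Student law with $2d-1$ degrees of freedom and uniformly bounded fourth moment. The mean of $(1+v^2)^{-1/2}$ under this law is thus bounded below. Part (a) follows from the identity
$$\operatorname{sech}(\operatorname{artanh}y-\operatorname{artanh}r)=\frac{\sqrt{(1-y^2)(1-r^2)}}{1-ry}.$$

For (d), draw $v$ from this Student law, accept it with probability $(1+v^2)^{-1/2}$, and then draw $z$. The expected cost is $O(1)$. Moreover,
$$\mathbb E[\|X_1\|^{-2}\mid u,y]=\frac{e^{-u}(\cosh u-ry)}{(d-1)(1-r^2)}\le\frac{C(1+v^4)}d,$$
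and averaging over $v$ gives the bound.

By (a), $\lambda_r(t)\asymp\sqrt d\int_x^\infty\operatorname{sech}^{d-1}(a)\,da$. To get the upper bound in (b), extract the factor $\operatorname{sech}^{(d-1)/2}(x_+)$; the remaining integral is $O(d^{-1/2})$. For the lower bound, we use $(\log\cosh)''\le1$ and $\tanh^2\le2\log\cosh$. For $0\le a\le d^{-1/2}$, they give
$$d\log\cosh(x_++a)\le d\log\cosh x_++\sqrt d\tanh x_++\tfrac12\le1.01\,d\log\cosh x_++C.$$
Integrating over this interval proves (b).

Finally, $(1-t^2)^{-1/2}=\cosh(\operatorname{artanh}t)\le C\cosh x$. By (a), the left side of (c) is at most $C\operatorname{sech}^{d-2}(x_+)$. For $d\ge50$ we have $d-2\ge\frac{19}{20}\cdot1.01\,d$, so (c) follows from (b). ∎

### 5.2 Proof of Lemma 4.3

Let $\mu(b)$ be the sum of $\lambda_\beta$ over the pairs contained in an interval of $b$ columns. If $4w\le b\le p$, such an interval contains at least $b^2/8$ long pairs and at least $(K+1)b/2$ short pairs. Hence
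$$\mu(b)\ge\frac{\lambda b^2}{4p^2}. \tag{13}$$
We can place $\lfloor p/(2b)\rfloor$ such intervals with gaps of length $b$ between them. The corresponding groups of columns are independent.

(a) We may assume $\lambda\ge16w^2$. Take $b=\lceil pw/\sqrt\lambda\rceil$, which lies between $4w$ and $p$. Then $\mu(b)\ge w^2/4$. By Lemma 4.2(c), each interval contains an exceedance with probability at least $1/201$. There are at least $\sqrt\lambda/(4w)-1$ intervals, which proves (a).

(b) Work at level $t_*$, and let $b$ be the largest integer with $\mu(b)\le1/2$. By (3), the increments of $\mu$ are at most $3p^{-4/5}$. Therefore $\mu(b)\ge1/4$ and $b\ge p^{4/5}/12\ge4w$. By (13), $p/b\ge p^{1/10}/\sqrt2$.

Let $E$ be the event that none of the intervals contains an exceedance. Then $\{L\le t_*\}\subset E$. By Lemma 4.2(c) and Hyp 3,
$$\mathbb P(E)\le\Big(1-\frac1{201w^2}\Big)^{\lfloor p/(2b)\rfloor}\le\exp(-cp^{1/30}).$$

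We draw $X$ given $E$ by rejection in each interval separately, followed by regression for the other columns. Each attempt in an interval succeeds with probability at least $1-\mu(b)\ge1/2$. The total number of vectors drawn thus has third moment $O(p^3)$. Consequently one round, including the computation of $L$, has expected cost $O(p^3)$.

Repeat independent rounds until $L\le t_*$. The output has the required law, and the expected number of rounds is $\mathbb P(E)/F(t_*)$. The expected cost is at most
$$\frac{Cp^3\exp(-cp^{1/30})}{F(t_*)}\le\frac C{F(t_*)}.$$
∎

### 5.3 Proof of Lemma 4.7

All error terms below are uniform in $t$ and in the pairs. Recall that $ds^2=\log p$, and that $t$ and $\varepsilon$ are $O(s)$.

Fix $\beta=(i,l)\in\mathrm{In}(\alpha)\setminus\{\alpha\}$, and put
$$\Delta=t-|r_\beta|,\qquad \kappa=r_{ki}r_{jl}+r_{kl}r_{ji}.$$
We first show that, for large $n$,
$$\Delta>0,\qquad d\Delta^2\ge\tfrac32\log p,\qquad |\kappa|\le1-\delta+o(1),\qquad |\kappa|\,|y-r_\alpha|\le|\kappa|\Delta. \tag{14}$$

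By (3), $\lambda_\beta\le3p^{-4/5}$. Lemma 4.1(b) and $\log\cosh x\le x^2/2$ give $1.01\,dx_+^2\ge\frac85\log p-C$. Thus $x>0$, and $\Delta\ge(1-t^2)x$. The first two claims follow.

If $\alpha$ and $\beta$ share an endpoint, say $i=k$, then $|\kappa|\le|r_{jl}|+|r_\alpha|\le1-\delta+|\varepsilon|$. Otherwise, consider the cross-covariance matrix
$$\begin{pmatrix}a_1&a_2\\a_3&a_4\end{pmatrix}=\begin{pmatrix}r_{ki}&r_{kl}\\r_{ji}&r_{jl}\end{pmatrix}.$$
Its entries are at most $1-\delta$ in absolute value, because $k,j\notin\Gamma$. Its operator norm is at most $1+|\varepsilon|$. Testing it on the vectors $(1,\pm1)/\sqrt2$ gives $|a_1+a_4|+|a_2+a_3|\le2(1+|\varepsilon|)$. Hence
$$\kappa\le\Big(\frac{a_1+a_4}2\Big)^2+\Big(\frac{a_2+a_3}2\Big)^2\le(1-\delta)(1+|\varepsilon|).$$
Changing the sign of one row bounds $-\kappa$ in the same way. This proves the third claim.

For the last claim, there are three cases.

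- If $\alpha$ is short, regularity gives $|y-r_\alpha|=t-|\varepsilon|\le\Delta$.
- If both pairs are long, then $|y-r_\alpha|=t=\Delta$.
- If $j-k>5w$ and $\beta$ is short, both endpoints of $\beta$ are at distance more than $w$ from the same endpoint of $\alpha$. Then $\kappa=0$.

Now put $\theta=\Delta/2$ and attach four functions to $\beta$:
$$g_\pm=\exp\Big(\theta\big(\pm\langle X_i,X_l\rangle-(1-\sqrt s)td\big)\Big),\qquad g_e=\exp\Big(s\big((1-\sqrt s)d-\|X_e\|^2\big)\Big),\quad e\in\{i,l\}.$$
If $|\rho_\beta|\ge t$, at least one of them is at least 1. Since $|\mathrm{In}(\alpha)|\le50w^2$, this proves (a).

Let $g$ be one of these functions. Under the law $(g/\mathbb Eg)\,d\mathbb P$, the rows are still independent centered Gaussian vectors. Their covariance is an explicit perturbation of $\Sigma$ of rank at most two. Let $r'$ be the new correlation of the pair $\alpha$; it is $O(s)$. Bayes' formula gives
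$$\mathbb E[g\mid\rho_\alpha=y]=\mathbb E[g]\,\frac{\varphi_{r'}(y)}{\varphi_{r_\alpha}(y)}. \tag{15}$$
The law in (c) is this new Gaussian law conditioned on $\rho_\alpha=y$. It is sampled by Lemma 4.1(d), rescaling and regression. Together with the expressions for $\mathbb Eg$ below, this proves (c).

It remains to prove (b). By Lemma 4.1(a), for $r,y=O(s)$,
$$\log\varphi_r(y)=\tfrac12\log d-\tfrac d2(y-r)^2+o(\log p).$$

For $g_e$, we have
$$\mathbb Eg_e=e^{s(1-\sqrt s)d}(1+2s)^{-d/2}=\exp\big(-s^{-1/2}\log p+O(\log p)\big).$$
The density ratio in (15) is $p^{O(1)}$, so (b) holds for $g_e$.

For $g_\pm$, we have
$$\mathbb Eg_\pm=e^{-\theta(1-\sqrt s)td}\big((1\mp\theta r_\beta)^2-\theta^2\big)^{-d/2}.$$
The tilt changes the covariance of the pair $\alpha$ by $\pm\theta\kappa+O(s^2)$ and its variances by $O(s)$. Hence $r'=r_\alpha\pm\theta\kappa+O(s^2)$. By (15), and then (14),
$$
\begin{aligned}
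\log\mathbb E[g_\pm\mid\rho_\alpha=y]
&=d\Big(\tfrac12\theta^2(1-\kappa^2)-\theta(t\mp r_\beta)\pm\theta\kappa(y-r_\alpha)\Big)+o(\log p)\\
&\le d(1-|\kappa|)(\theta^2-\theta\Delta)+o(\log p)\\
&\le-\big(\tfrac38\delta-o(1)\big)\log p.
\end{aligned}
$$
Since $3/8>1/3$, this proves (b). ∎
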